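# Third-order accurate confidence intervals for secondary parameters following sequential tests in continuous exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract:** A modified signed root is constructed for a scalar parameter of a multiparameter exponential family which is sampled until the running mean reaches a smooth boundary. The stopping rule contributes one explicit term to Barndorff-Nielsen's fixed-sample formula. It is assumed that sums of the observations have bounded densities, that the initial and maximum sample sizes are proportional to the boundary parameter $a$, and that the limiting sample size lies strictly between them. A parameter is called secondary if its gradient and that of the monitored parameter are linearly independent. For any such parameter, normal tail probabilities at $z$ have relative error $O\{(1+|z|)a^{-3/2}\}$, for $|z|$ up to a small multiple of $\sqrt a$. The bound is locally uniform in the true parameter and involves no averaging over a prior. Under the same conditions, smooth corrections of the signed root which are accurate to $o(1/a)$ in the very weak sense have pointwise error $O(a^{-3/2})$, as does parametric hybrid resampling. For the monitored parameter itself, the error is at least of order $a^{-1/2}$. Closed forms are given for bivariate normal data, including tests which depend on the sample variance.

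## 1. Introduction

Suppose that an experiment is stopped when an estimate of some primary parameter reaches a boundary, and that a confidence interval is then needed for a different parameter. This might be the mean of a second response, the mean of one treatment group or a correlation coefficient. The stopping rule distorts the sampling distributions of the usual pivots, and the distortion depends on nuisance parameters. One would like a simple correction whose actual coverage probability is very close to the nominal one.

Whitehead [18] studied the bias in this setting. Confidence procedures for Gaussian processes were given by Whitehead, Todd and Hall [19] and by Hall and Yakir [8], and a recent review is [14]. For exponential families, the main approach rests on the very weak expansions of Woodroofe [21, 22], in which the coverage probability is first integrated against a smooth prior. Weng and Woodroofe [17] and Weng and Coad [16] correct the mean and variance of the signed root in this way, and obtain an integrated error of $o(1/a)$, where $a$ is the boundary parameter. Such a result does not bound the error at any given parameter value. The variance correction is also complicated outside the normal model. In [16], tests which depend on the sample variance and tests with several primary responses are left for further work.

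The pointwise results known to us are of lower order. The expansions of Woodroofe and Keener [23] and Lai and Wang [11] give the term of order $a^{-1/2}$, and involve fluctuation-theoretic and oscillating quantities. Keener [10] obtains the leading correction for a secondary mean when the boundary is linear. Chuang and Lai [5] introduced hybrid resampling, and established its second-order accuracy for a fixed number of analyses.

For fixed samples, much more is known. The modified signed root of Barndorff-Nielsen [1, 2] is standard normal with error $O(n^{-3/2})$, and its relative error remains small for large deviations; see also Jensen [9] and Fraser, Reid and Wu [7]. The effect of a stopping rule on adjustments of this kind has been examined, to second order, by Pierce and Peters [13], Sweeting [15] and Pierce and Bellio [12]. The fixed-sample proofs do not carry over, because the stopped sufficient statistic contains the discrete sample size and is concentrated in a thin layer next to the boundary.

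In the present paper, we show that the fixed-sample accuracy is recovered for secondary parameters, and that it is lost for primary ones. The results are local. They require a continuous exponential family and a smooth boundary, away from the truncation points. Our formula is the one obtained by applying Barndorff-Nielsen's construction as though time were continuous and there were no overshoot. The main work is to show that these two simplifications cost only $O(a^{-3/2})$ for a secondary parameter. To do so, we look backwards from the stopping time, as in Woodroofe [20], sum over the sample size while holding the pivot fixed, and use a convexity argument to remove the overshoot.

The modified signed root and the main results are presented in Section 2. They are specialised to a bivariate normal process in Section 3, and a numerical example is given in Section 4. The limits of the results are discussed in Section 5. The longer proofs are in Appendix A.

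## 2. Multiparameter exponential families

### 2.1. The model and the modified signed root

Let $X_1,X_2,\ldots$ be independent vectors in $\Re^p$, $p\ge2$, from a minimal exponential family with density $e^{\theta'x-b(\theta)}$ and open natural parameter space $\Omega$. Write $\mu=\mu(\theta)=\nabla b(\theta)$. For $x\in\nabla b(\Omega)$, let $\hat\theta=\hat\theta(x)$ solve $\mu(\hat\theta)=x$, and put

$$V(x)=\nabla^2b(\hat\theta),\qquad I(x,\theta)=(\hat\theta-\theta)'x-b(\hat\theta)+b(\theta).$$

We consider the stopping times

$$N=\inf\{n\ge m_0:nq(\bar X_n)\ge a\}\wedge m_1,\tag{1}$$

where $q$ is measurable, $m_0=\lfloor a/\epsilon_0^2\rfloor$, $m_1=\lfloor a/\epsilon^2\rfloor$ and $0<\epsilon<\epsilon_0$. Truncated sequential probability ratio tests, repeated significance tests and triangular tests have this form. The monitored parameter is $\rho(\theta)=q\{\mu(\theta)\}^{1/2}$, and the parameter of interest is a real function $\psi(\theta)$.

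Fix $\theta_0\in\Omega$ and let $\mu_0=\mu(\theta_0)$. Throughout, smooth means infinitely differentiable. The conditions are as follows:

C1. For some $k$, the sum $X_1+\cdots+X_k$ has a Lebesgue density which is bounded uniformly for $\theta$ near $\theta_0$.

C2. The functions $q$ and $\psi$ are smooth near $\mu_0$ and $\theta_0$, $\nabla\psi(\theta_0)\ne0$ and $\epsilon<\rho(\theta_0)<\epsilon_0$.

C3. The vectors $\nabla\psi(\theta_0)$ and $\nabla\rho(\theta_0)$ are linearly independent.

We call $\psi$ *secondary* at $\theta_0$ if C3 holds, and *primary* if $\nabla\rho(\theta_0)$ is a nonzero multiple of $\nabla\psi(\theta_0)$.

Choose a nuisance parameter $\lambda$ so that $(\psi,\lambda)$ are smooth coordinates near $\theta_0$. Given a sample mean $x$ and a value of $\psi$, let $\tilde\theta=\theta(\psi,\tilde\lambda)$ be the restricted maximum likelihood estimator. Let $\tilde\jmath$ be minus the Hessian of $\theta'x-b(\theta)$ with respect to $\lambda$, and let $\tilde J=|\det\partial\theta/\partial(\psi,\lambda)|$, both evaluated at $\tilde\theta$. With $x=\bar X_N$, the signed root is

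$$R_N=\sqrt N\,w(\bar X_N),\qquad w(x)=\operatorname{sign}\{\psi(\hat\theta)-\psi\}\sqrt{2I(x,\tilde\theta)}.\tag{2}$$

Its sign is opposite to that used in [16]. Now define

$$U_N=\sqrt N\,\nabla\psi(\tilde\theta)'\left\{\hat\theta-\tilde\theta-\frac{R_N^2}{2N}\nabla\log q(\bar X_N)\right\}\frac{\tilde J\,|V(\bar X_N)|^{1/2}}{|\tilde\jmath|^{1/2}}\tag{3}$$

and

$$R_N^*=R_N+\frac1{R_N}\log\frac{U_N}{R_N}=R_N+\frac{\delta^*(\bar X_N)}{\sqrt N},\tag{4}$$

where the last equality defines $\delta^*$. If the term containing $q$ is deleted from (3), then (4) is the fixed-sample modified signed root. So the design enters only through $\nabla\log q$ at the point where sampling ends.

These formulae are used when $(\bar X_N,\psi)$ is near $(\mu_0,\psi(\theta_0))$. Elsewhere, all statistics may be defined arbitrarily. In probability statements, they are evaluated at the true value $\psi=\psi(\theta)$.

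### 2.2. Accuracy for secondary parameters

Let $\phi$ and $\Phi$ denote the standard normal density and distribution function. The first lemma explains the form of (3). It is Barndorff-Nielsen's factorisation, for a sample size which is a function of the sample mean. The proof is in Appendix A.4.

**Lemma 1.** *Suppose that C2 holds. Then $w$ and $\delta^*$ are smooth functions of $(x,\psi)$ near $(\mu_0,\psi(\theta_0))$, and $\nabla w$ is a positive multiple of $V^{-1}\nabla\psi$ where $w=0$. Fix $s>0$ and $\theta$ near $\theta_0$. Put $t=s/q(x)$, and let $R=\sqrt t\,w(x)$ and $v=\tilde\lambda-\lambda(\theta)$. Then $(R,v)$ are coordinates for $x$ near $\mu_0$, and*

$$\Big(\frac t{2\pi}\Big)^{p/2}\frac{e^{-tI(x,\theta)}}{|V(x)|^{1/2}}\,dx=\phi(R)e^{-w\delta^*}\Big(\frac t{2\pi}\Big)^{(p-1)/2}|\tilde\jmath|^{1/2}e^{-sQ}\,dR\,dv,\tag{5}$$

*where $Q=\{I(x,\theta)-I(x,\tilde\theta)\}/q(x)=v'\tilde\jmath v/\{2q(x)\}+O(|v|^3)$.*

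We treat all smooth adjustments of the signed root together. Let

$$T_N=R_N+\delta(\bar X_N)/\sqrt N,$$

where $\delta$ is a smooth function of $(x,\psi)$. Put $y(x)=w(x)/q(x)^{1/2}$, and let $x_\theta(y)$ be the point near $\mu_0$ at which $\tilde\theta=\theta$ and $y(x)=y$. Define

$$h_\theta(y)=\exp\{w(\delta-\delta^*)\}\big|_{x=x_\theta(y)},\tag{6}$$

so that $h_\theta(0)=1$. Let $r_N=Nq(\bar X_N)-a$ be the overshoot.

**Proposition 2.** *Suppose that C1–C3 hold. Then there are a neighbourhood $\Omega_0$ of $\theta_0$ and a $c>0$ such that*

$$P_\theta(\pm T_N>z)=\Big\{1-\frac{h_\theta''(0)}{2a}\Big\}\int_z^{2c\sqrt a}\phi(u)h_\theta\Big(\pm\frac u{\sqrt a}\Big)du+O\{a^{-3/2}\phi(z)\}\tag{7}$$

*as $a\to\infty$, uniformly for $\theta\in\Omega_0$ and $0\le z\le c\sqrt a$. Suppose also that $T'=T_N+O\{(1+r_N)a^{-3/2}\}$ whenever $\bar X_N$ is near $\mu_0$ and $N<m_1$. Then, with $\Omega_0$ reduced if necessary,*

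$$P_\theta(T'\le z)=\Phi(z)-\phi(z)\Big\{\frac{h_\theta'(0)}{\sqrt a}+\frac{zh_\theta''(0)}{2a}\Big\}+O(a^{-3/2}),\tag{8}$$

*uniformly for $\theta\in\Omega_0$ and $z\in\Re$.*

The proof is in Appendix A.5. When $\delta=\delta^*$, we have $h_\theta\equiv1$, and (7) gives the main result.

**Theorem 3.** *Suppose that C1–C3 hold. Then there are a neighbourhood $\Omega_0$ of $\theta_0$ and constants $c,C>0$ such that, for all large $a$,*

$$|P_\theta(R_N^*\le z)-\Phi(z)|\le Ca^{-3/2}\phi(z)\tag{9}$$

*for all $\theta\in\Omega_0$ and $|z|\le c\sqrt a$.*

Thus, the relative error in either tail is $O(a^{-3/2})$ for bounded $z$, and $O(1/a)$ over the whole range. Since $\partial w/\partial\psi<0$, the statistic $R_N^*$ is decreasing in $\psi$ on its neighbourhood of definition when $a$ is large. So the values of $\psi$ there with $|R_N^*|\le z_{\alpha/2}$ form an interval, where $z_\alpha=\Phi^{-1}(1-\alpha)$. For fixed $\alpha$, each of its two noncoverage probabilities is $\alpha/2+O(a^{-3/2})$.

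Besides the inequalities in C2 and the independence in C3, the proofs use only bounds for finitely many derivatives of $q$. They are therefore uniform under small smooth perturbations of $q$. This allows the condition in (1) to be $nq(\bar X_n,1/n)\ge a$ with $q$ smooth, as happens when the unbiased sample variance is monitored. Near $\mu_0$, that condition is equivalent to $nq_a(\bar X_n)\ge a$, where $q_a(x)$ solves $q_a=q(x,q_a/a)$ and is smooth in $(x,1/a)$. Using $q(\cdot,0)$ instead of $q_a$ changes $R_N^*$ by $O(a^{-3/2})$, which does not affect (9).

### 2.3. Very weak expansions and hybrid resampling

The renormalised pivots of [16] and [17] have the form

$$Z_N^{(0)}=\frac{-R_N-\kappa(\hat\theta)/\sqrt a}{\{1+m(\hat\theta)/a\}^{1/2}},\tag{10}$$

apart from truncations which are inactive near $\theta_0$ for large $a$. For secondary parameters, the averaging used to justify them can be removed.

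**Corollary 4.** *Suppose that C1–C3 hold and that $\kappa$ and $m$ are smooth near $\theta_0$. Suppose that*

$$\int P_\theta(Z_N^{(0)}\le z)\xi(\theta)d\theta=\Phi(z)+o(1/a)$$

*for $z=0,1$ and every smooth density $\xi$ supported near $\theta_0$. Then $P_\theta(Z_N^{(0)}\le z)=\Phi(z)+O(a^{-3/2})$, uniformly for $z\in\Re$ and $\theta$ near $\theta_0$.*

*Proof.* Since $a=Nq(\bar X_N)-r_N$, expansion (8) applies to $T'=-Z_N^{(0)}$ with $\delta=\kappa/q^{1/2}-wm/(2q)$. The hypothesis at $z=0$ gives $\int h_\theta'(0)\xi\,d\theta=0$. At $z=1$, it then gives $\int h_\theta''(0)\xi\,d\theta=0$. Both derivatives are continuous in $\theta$, and so they vanish near $\theta_0$. □

The hypothesis of Corollary 4 is supplied by Theorem 4 of [16] for a natural parameter of a two-parameter family.

Parametric hybrid resampling refers $R_N$ to its distribution when the whole sequential experiment is repeated under $\tilde\theta$. The next result is the sequential counterpart of a fixed-sample theorem of DiCiccio, Martin and Stern [6].

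**Corollary 5.** *Suppose that C1–C3 hold, and let $\mathcal G_\theta(z)=P_\theta(R_N\le z)$. Then $P_\theta\{\mathcal G_{\tilde\theta}(R_N)\le\alpha\}=\alpha+O(a^{-3/2})$, uniformly for $0<\alpha<1$ and $\theta$ near $\theta_0$.*

*Proof.* Write the value of $q^{1/2}\delta^*$ at $x_\theta(y)$ as $k_0(\theta)+k_1(\theta)y+O(y^2)$. For $\delta=0$, we have $h_\theta'(0)=-k_0$ and $h_\theta''(0)=k_0^2-2k_1$. So (8) yields

$$\mathcal G_\theta(z)=\Phi(z+k_0/\sqrt a+k_1z/a)+O(a^{-3/2}),$$

uniformly. Outside an exponentially small event, it follows that $\mathcal G_{\tilde\theta}(R_N)=\Phi(T')+O(a^{-3/2})$, where $T'=R_N+k_0(\tilde\theta)/\sqrt a+k_1(\tilde\theta)R_N/a$. Expansion (8) applies to $T'$ with $\delta=\{k_0(\tilde\theta)+k_1(\tilde\theta)y\}/q^{1/2}$. Since $x=x_{\tilde\theta}\{y(x)\}$, we have $\delta-\delta^*=O(w^2)$. Hence, both correction terms in (8) vanish. □

### 2.4. Primary parameters

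Condition C3 cannot be dropped. For a primary parameter, the signed root is nearly a function of the integer $N$, and the oscillation seen in [23] and [11] is always present.

**Theorem 6.** *Suppose that C1 and C2 hold and that $\psi$ is primary at $\theta_0$. Let $T=R_N+k/\sqrt a+o_p(a^{-1/2})$ under $P_{\theta_0}$, where $k$ is a constant. Then*

$$\liminf_{a\to\infty}\sqrt a\,\sup_z|P_{\theta_0}(T\le z)-\Phi(z)|>0.$$

The proof is in Appendix A.6. The theorem covers both $R_N^*$ and $-Z_N^{(0)}$. So, under C1, C2 and $\nabla\rho(\theta_0)\ne0$, a smooth pivot (10) which is accurate to $o(1/a)$ in the very weak sense has this accuracy at $\theta_0$, uniformly in $z$, if and only if $\psi$ is secondary there.

## 3. The bivariate normal process

### 3.1. Known covariance matrix

The restricted likelihood equations state that $x-\tilde\mu$ is parallel to $\nabla\psi(\tilde\theta)$, where $\tilde\mu=\mu(\tilde\theta)$. Hence, $U_N$ is its fixed-sample value multiplied by

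$$1-I(x,\tilde\theta)\,\frac{(x-\tilde\mu)'\nabla\log q(x)}{(x-\tilde\mu)'(\hat\theta-\tilde\theta)},\qquad x=\bar X_N.\tag{11}$$

Now let the data be bivariate normal, with means $\mu_1,\mu_2$, variances $\sigma_1^2,\sigma_2^2$ and correlation $\gamma\in(-1,1)$. Take $\psi=\mu_2$, and put $\kappa=-\sigma_1\gamma\,\partial\rho/\partial\mu_1$.

Suppose first that the covariance matrix is known and that $\rho=\rho(\mu_1)$. Then $R_N=\sqrt N(\hat\mu_2-\mu_2)/\sigma_2$, and this is also the fixed-sample value of $U_N$. The denominator in (11) is $2I(x,\tilde\theta)$, and the first component of $x-\tilde\mu$ is $\gamma\sigma_1R_N/\sqrt N$. With $k=\hat\kappa/(\hat\rho\sqrt N)$, we obtain

$$R_N^*=R_N+\frac{\log(1+kR_N)}{R_N}=R_N+k-\tfrac12k^2R_N+\cdots.\tag{12}$$

The mean and variance corrections of [16] are the first two terms of this logarithmic series. This explains the relation $m=\kappa^2$ found there.

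### 3.2. Unknown covariance matrix

Suppose next that all five parameters are unknown, and allow $\rho=\rho(\mu_1,\sigma_1)$. Here $X_j$ consists of the two responses, their squares and their product. Condition C1 holds with $k=4$, by the form of the Wishart density, and C3 reduces to $\nabla\rho\ne0$. Let $d=(\hat\mu_2-\mu_2)/\hat\sigma_2$, where hats denote maximum likelihood estimators, and let $\kappa_2=\gamma^2\sigma_1\rho\,\partial\rho/\partial\sigma_1$. It is shown in Appendix A.7 that

$$R_N=\operatorname{sign}(d)\sqrt{N\log(1+d^2)},\qquad U_N=\frac{\sqrt N\,d}{1+d^2}\left\{1+\Big(\frac{\hat\kappa}{\hat\rho d}+\frac{\hat\kappa_2}{\hat\rho^2}\Big)\log(1+d^2)\right\}.\tag{13}$$

Expanding these gives an interval of the type used in [16], with the variance correction

$$m=\Big(\sigma_1\gamma\frac{\partial\rho}{\partial\mu_1}\Big)^2-2\gamma^2\sigma_1\rho\frac{\partial\rho}{\partial\sigma_1}.\tag{14}$$

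Let $s_i^2=N\hat\sigma_i^2/(N-1)$, and let $c_{N,\alpha}$ be the upper $\alpha$ point of the $t$ distribution with $N$ degrees of freedom.

**Theorem 7.** *Suppose that $\rho(\mu_1,\sigma_1)$ is smooth near the true value, where $\epsilon<\rho<\epsilon_0$ and $\nabla\rho\ne0$. Then, for fixed $\alpha\in(0,1)$, each noncoverage probability of the interval*

$$\hat\mu_2+\frac{s_2}{\sqrt N}\frac{\hat\kappa}{\sqrt a}\pm\frac{s_2}{\sqrt N}\Big(1+\frac{\hat m}a\Big)^{1/2}c_{N,\alpha/2}\tag{15}$$

*is $\alpha/2+O(a^{-3/2})$, locally uniformly in the five parameters. The same is true if $s_1$ replaces $\hat\sigma_1$ in the stopping rule or in the correction terms.*

When $\rho$ is free of $\sigma_1$, (15) is the interval of [16], whose very weak error $o(1/a)$ is thus replaced by a pointwise error $O(a^{-3/2})$. The second term in (14) is the correction for variance-dependent tests which was left open in Section 6 of that paper.

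## 4. A practical example

To indicate the size of the new term, we return to the reflux trial analysed in Section 5 of [16]. A triangular test was used, with $a=5.495$ and, on the relevant branch, $\rho^2=\mu_1/\sigma_1-0.2726$. The estimates of $\mu_1,\mu_2,\sigma_1,\sigma_2$ were $0.3,\ 0.07,\ 0.5,\ 0.1$, and we take $N=14$ pairs. Formula (14) gives

$$m=\gamma^2\Big(\frac1{4\rho^2}+\frac{\mu_1}{\sigma_1}\Big),$$

which is estimated by $\gamma^2(0.764+0.600)$. So monitoring the variance increases the variance correction by almost 80%.

For $\gamma=0.4$, the 95% interval changes from $(0.0081,0.1240)$ to $(0.0076,0.1245)$. For $\gamma=0.8$, it changes from $(0.0022,0.1218)$ to $(0.0003,0.1237)$. The trial is small and had no substantial initial sample, so these figures only illustrate the calculation.

## 5. Discussion

We have shown that one additional term makes the modified signed root third-order accurate after the test (1), for any secondary parameter satisfying C1–C3. Since $p$ is arbitrary and $q$ may depend on every component of the mean, several primary responses can be monitored together. Groups of a fixed size are covered by treating the group totals as the observations.

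The theory does not cover corners of $q$, the truncation points or zeros of $\nabla\rho$. Nor does it cover designs with only a few analyses. The constant in (9) cannot remain bounded as a secondary parameter approaches a primary one, in view of Theorem 6. We have not studied small-sample accuracy by simulation.

Condition C1 excludes lattice data. Formula (3) can still be evaluated for two binary streams, but its accuracy in that case remains to be determined.

## Appendix A

### A.1. Preliminaries

Below, $c$ and $C$ are positive constants which may change from line to line, and $a$ is large. We choose, in this order:

- a small ball $B$ with centre $\mu_0$ and radius $\eta$;
- a smooth function $0\le\chi\le1$ which equals one near $\mu_0$ and is supported in a much smaller ball;
- the neighbourhood $\Omega_0$;
- the constant $c$ in the range $|z|\le c\sqrt a$.

By Chernoff's bound, the probability that $\bar X_n$ leaves $\{\chi=1\}$ for some $n\ge m_0$ is exponentially small in $a$, uniformly on $\Omega_0$. By the last choice, such errors are $O\{a^{-3/2}\phi(z)\}$.

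We may therefore alter $q$ outside a fixed neighbourhood of $\mu_0$, before choosing $\eta$. We do this so that $q$ is smooth on $\Re^p$ and constant outside a compact set, with $\epsilon^2<\inf q\le\sup q<q^*<\epsilon_0^2$ for some $q^*$. Then $m_0<N<m_1$ and $N\in\mathcal T=[a/q^*,m_1]$. Put

$$G_n=nq(\bar X_n),\qquad D_n=G_n-\max_{m_0\le k<n}G_k.$$

For $n\in\mathcal T$, we have $|D_n|\le Ca$ and $\{N=n\}=\{0\le G_n-a<D_n\}$.

We use the following standard form of the saddlepoint approximation [3]. Under C1, and uniformly for $x$ in a fixed neighbourhood of $\mu_0$, the density of $\bar X_n$ under $P_\theta$ is $f_\theta(n,x)\{1+O(n^{-2})\}$, where

$$f_\theta(t,x)=\Big(\frac t{2\pi}\Big)^{p/2}\frac{e^{-tI(x,\theta)}}{|V(x)|^{1/2}}\Big\{1+\frac{\beta(x)}t\Big\}\tag{16}$$

and $\beta$ is smooth. Also, for $\theta$ near $\theta_0$ and large $n$, the density of $n\bar X_n$ is everywhere at most $Cn^{-p/2}$. Both statements follow from the local Edgeworth expansion ([4], Theorem 19.2), the first by applying it at the mean under $\hat\theta(x)$. The Fourier inversion is uniform because, by C1 and Plancherel's theorem, a fixed power of the modulus of the characteristic function has a uniformly bounded integral.

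### A.2. The last steps before stopping

Let $P^{n,x}$ and $E^{n,x}$ refer to the conditional distribution given $\bar X_n=x$, which is free of $\theta$. Write $D^\pm=\max(\pm D,0)$.

**Lemma 8.** *Suppose that C1 and C2 hold and that $\eta$ is small. There is a $c_0>0$ such that, for each large $a$, there are a measure $\nu$ and a function $M$ on its space with $1\le M\le C\log^4a$ and $\int e^{c_0M}d\nu\le C$. To each point of that space correspond functions $L(t,x)$ and $D(t,x)$ on $\mathcal T\times B$ for which the following hold:*

*(i) $D$ is the minimum of finitely many smooth functions $W_j$, with $|W_j|\le CM$, whose derivatives of order at most three in $(1/t,x)$ are bounded by $CM^C$;*

*(ii) $L$ is smooth and does not change sign, and $L$ and its derivatives of order at most three in $(1/t,x)$ are bounded by $CM^Ce^{c_0M/2}$;*

*(iii) for integers $n\in\mathcal T$, $x\in B$ and $r\ge0$, we have $P^{n,x}(D_n>r)\le Ce^{-cr}$ and*

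$$P^{n,x}(D_n>r)=\int L1_{\{D>r\}}d\nu+O(a^{-2}e^{-cr}),\qquad E^{n,x}D_n^\pm=\int LD^\pm d\nu+O(a^{-2}),$$

*where $L$ and $D$ are evaluated at $(n,x)$.*

*Proof.* Let $Y_j=X_{n-j+1}$ and $S_j=Y_1+\cdots+Y_j$. Put $x_j=x-(S_j-jx)/(t-j)$ and

$$W_j(t,x)=tq(x)-(t-j)q(x_j)=jq(x)+(S_j-jx)'\int_0^1\nabla q\{x+u(x_j-x)\}du.\tag{17}$$

Given $\bar X_n=x$, we have $G_n-G_{n-j}=W_j(n,x)$. Hence, $D_n=D^{(n-m_0)}$, where $D^{(k)}=\min_{j\le k}W_j$. By (17), $|W_j-jq(x)|\le C_1|S_j-jx|$, with $C_1$ independent of $\eta$.

Let $p_n$ be the density of $n\bar X_n$ under $\hat\theta(x)$. For $k\le n-m_0$, the conditional distribution of $(Y_1,\ldots,Y_k)$ has density

$$\Lambda_k=p_{n-k}(nx-S_k)/p_n(nx)$$

with respect to independent sampling under $\hat\theta(x)$. Since $n-k\ge m_0\ge cn$, we have $\Lambda_k\le C$. So Chernoff's bound applies conditionally. Outside an event of probability $Ce^{-ck}$, it gives $W_1<kq(x)/2$ and $W_j\ge jq(x)/2$ for all $j>k$. Thus,

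$$P^{n,x}(|Y_j|>r)+P^{n,x}(W_1>r)\le Ce^{-cr},\qquad P^{n,x}(D_n\ne D^{(k)})\le Ce^{-ck}.\tag{18}$$

As $D_n\le W_1$, the first assertion of (iii) follows.

Let $K=\lceil\log^2a\rceil$ and $D^{(0)}=0$. Let $g(D)$ be $1_{\{D>r\}}$, $D^+$ or $D^-$. By (18) and telescoping,

$$E^{n,x}g(D_n)=\sum_{k=1}^KE^{n,x}\Big[g(D^{(k)})-g(D^{(k-1)});\ \max_{j\le k}|Y_j|\le K\Big]+O(e^{-cK}).\tag{19}$$

For $k\ge2$, the $k$th integrand vanishes unless $W_k<W_1$. If $c_1=\inf q/(4C_1)$ and $\eta\le c_1/2$, this inequality implies

$$|S_k-k\mu_0|+|Y_1-\mu_0|\ge c_1k.$$

Let $\mathcal E_k$ be the set on which this last condition holds and $\max_{j\le k}|Y_j|\le K$, and let $\mathcal E_1=\{|Y_1|\le K\}$. These sets do not depend on $(n,x)$, and $P_{\theta_0}(\mathcal E_k)\le Ce^{-ck}$. On $\mathcal E_k$, put $M=k+\sum_{j\le k}|Y_j|\le2K^2$. By the Cauchy–Schwarz inequality, $\sum_kE_{\theta_0}(e^{c_0M};\mathcal E_k)\le C$ for a small $c_0$ which is independent of $\eta$.

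By (16), the conditional density on $\mathcal E_k$ with respect to $P_{\theta_0}$ is $L_k(n,x)\{1+O(a^{-2})\}$, where

$$L_k(t,x)=e^{(\hat\theta-\theta_0)'S_k-k\{b(\hat\theta)-b(\theta_0)\}}\Big(\frac t{t-k}\Big)^p\frac{f_{\hat\theta}(t-k,x_k)}{f_{\hat\theta}(t,x)},\qquad\hat\theta=\hat\theta(x).$$

The first factor is at most $e^{C\eta M}$, which is at most $e^{c_0M/2}$ for small $\eta$, and the rest is bounded. The exponent $(t-k)I(x_k,\hat\theta)$ equals $(t-k)^{-1}$ times a quadratic form in $S_k-kx$, with coefficients smooth in $(x,x_k)$. Since $M/t\to0$, the derivatives of $W_j$ and $\log L_k$ in $(1/t,x)$ are bounded by polynomials in $M$.

Let $\nu$ consist of two copies of $P_{\theta_0}$ on $\mathcal E_k$ for each $k\le K$. Take $(L,D)=(L_k,D^{(k)})$ on the first copy and $(L,D)=(-L_k,D^{(k-1)})$ on the second, which is omitted when $k=1$. Then (i) and (ii) hold, and $\int|L|1_{\{D>r\}}d\nu\le Ce^{-cr}$ because $D\le CM$. Equation (19) now gives the formula for the expectations, and the formula for the probability when $r\le K$. When $r>K$, both the probability and the integral are $O(e^{-cr})=O(a^{-2}e^{-cr/2})$. □

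From now on, $\lesssim$ denotes an inequality up to a factor $CM^Ce^{c_0M/2}$. Any such factor has a bounded $\nu$-integral.

### A.3. A Wald-type equation for the boundary layer

With $L$ and $D$ evaluated at $(a/q(x),x)$, define

$$\bar D(x)=\frac1{q(x)}\int LD^+d\nu,\qquad A(x)=\int LD^-d\nu.$$

We do not know that these functions are smooth. The next lemma shows that the irregular part of $\bar D$ is small enough in an integrated sense.

**Lemma 9.** *Under the conditions of Lemma 8,*

$$\bar D(x)=1-\frac1{2a}\operatorname{tr}\{V(x)\nabla^2q(x)\}+e(x),\tag{20}$$

*where $\int_{\mathcal C}|e(x)|dx\le Ca^{-(p+3)/2}$ for every cube $\mathcal C$ which has side $a^{-1/2}$, is parallel to the axes and lies within $\eta/2$ of $\mu_0$.*

*Proof.* Let $n=\lfloor a/q(x)\rfloor$ and $\Delta=\bar X_{n-1}-x=(x-X_n)/(n-1)$. The definition of $D_n$ gives Lindley's recursion $D_n=(G_n-G_{n-1})-D_{n-1}^-$, so that

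$$D_n^+=G_n-G_{n-1}+D_n^--D_{n-1}^-.\tag{21}$$

By exchangeability, $E^{n,x}\Delta=0$. By (16), $\Lambda_1=1+O\{(1+|X_n|^2)/n\}$ for $|X_n|\le K$, and so the conditional covariance matrix of $X_n$ is $V(x)+O(1/n)$. A Taylor expansion then gives

$$E^{n,x}(G_n-G_{n-1})=q(x)-\frac1{2n}\operatorname{tr}(V\nabla^2q)+O(a^{-2}).$$

The integrals $\int LD^\pm d\nu$ are Lipschitz in $1/t$. Hence, Lemma 8 yields $E^{n,x}D_n^+=q(x)\bar D(x)+O(a^{-2})$ and, for $k\in\mathcal T$ and $x'\in B$,

$$E^{k,x'}D_k^-=A(x')+O\{a^{-2}(1+|k-a/q(x')|)\}.$$

Take expectations in (21), conditioning its last term on $\bar X_{n-1}$. The event $|X_n|>K$ is negligible by (18). We obtain (20) with

$$q(x)e(x)=-E^{n,x}\big[A(x+\Delta)-A(x);\,|X_n|\le K\big]+O(a^{-2}).$$

Now, $|L|D^-$ is the maximum of zero and the functions $-|L|W_j$, whose first two derivatives in $x$ are $\lesssim1$. It becomes convex on adding $|x|^2$ times a coefficient which is $\lesssim1$. Therefore, $A=A_1-A_2$, where $A_1$ and $A_2$ are convex on $B$ and Lipschitz uniformly in $a$.

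Let $\mathbf e_1,\ldots,\mathbf e_p$ be the coordinate vectors, and put

$$\square_hA_i(x)=\sum_{l=1}^p\{A_i(x+h\mathbf e_l)+A_i(x-h\mathbf e_l)-2A_i(x)\}.$$

If $g_i$ is a subgradient at $x$ and $\|\Delta\|_1\le h$, then

$$0\le A_i(x+\Delta)-A_i(x)-g_i'\Delta\le\square_hA_i(x),$$

because the middle expression is convex in $\Delta$ and so is greatest at one of the vertices $\pm h\mathbf e_l$. Using $E^{n,x}\Delta=0$ and (18), we find that

$$|e(x)|\le Ca^{-2}+C\sum_{1\le k\le CK}e^{-ck}\,\square_{k/a}(A_1+A_2)(x).$$

The integral of a second difference with step $h$ along a segment in the same direction telescopes, and is at most $2h^2$ times the Lipschitz constant. So $\int_{\mathcal C}\square_{k/a}A_i\,dx\le Ck^2a^{-2}a^{-(p-1)/2}$. Summing over $k$ completes the proof. □

### A.4. The continuous approximation

**Proof of Lemma 1.** By strict concavity of the log-likelihood and the implicit function theorem, $\tilde\theta$ is unique and smooth locally. The restricted likelihood equations are

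$$(\partial\theta/\partial\lambda)'\{x-\mu(\tilde\theta)\}=0.$$

Equivalently, $x=\mu(\tilde\theta)+\ell\nabla\psi(\tilde\theta)$ for a scalar $\ell$. Differentiating the equations at fixed $\ell$ gives $(\partial\theta/\partial\lambda)'\partial x/\partial\tilde\lambda=\tilde\jmath$. Also, $\{\partial\theta/\partial(\psi,\lambda)\}'\nabla\psi$ is the first coordinate vector. Hence, $(\ell,\tilde\lambda)$ are local coordinates and

$$dx=|\tilde\jmath|\,\tilde J^{-1}d\ell\,d\tilde\lambda.$$

Put $\sigma^2=\nabla\psi'V^{-1}\nabla\psi$, evaluated at $\tilde\theta$. Then $2I(x,\tilde\theta)=\sigma^2\ell^2+O(\ell^3)$, while $\psi(\hat\theta)-\psi$ and $\nabla\psi'(\hat\theta-\tilde\theta)$ both equal $\sigma^2\ell+O(\ell^2)$. So $w$ is $\ell$ times a smooth positive function, and it has the stated gradient.

Let $U$ denote (3) at $(t,x)$. The ratio $U/R$ is smooth, and equals $\sigma\tilde J|V|^{1/2}|\tilde\jmath|^{-1/2}$ at $\ell=0$. This value is one, because the information matrix for $(\psi,\lambda)$ then has determinant $\tilde J^2|V|$, its $\lambda$ block is $\tilde\jmath$, and the first diagonal entry of its inverse is $\sigma^2$. Thus, $\delta^*=w^{-1}\log(U/R)$ is smooth.

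Finally, differentiating $R^2/2=sI(x,\tilde\theta)/q(x)$ at fixed $\tilde\lambda$ gives

$$R\frac{\partial R}{\partial\ell}=t\,\nabla\psi'\{\hat\theta-\tilde\theta-I(x,\tilde\theta)\nabla\log q\}=\frac{\sqrt t\,U|\tilde\jmath|^{1/2}}{\tilde J|V|^{1/2}}.$$

Hence, $dx=t^{-1/2}(R/U)|V|^{1/2}|\tilde\jmath|^{1/2}dR\,dv$. Since $R/U=e^{-w\delta^*}$ and $tI(x,\theta)=R^2/2+sQ$, this proves (5). The expansion of $Q$ is Taylor's theorem for the log-likelihood about $\tilde\lambda$. □

We next replace $R$ by the adjusted root $u=R+\delta/\sqrt t$. Let $\bar y=u/\sqrt s=y+\delta q^{1/2}/s$. For large $s$, the inverse function theorem gives $x=x(\bar y,v,1/s)$, smoothly in these arguments and in $\theta$. This map takes a fixed box about $(\bar y,v)=(0,0)$ into $B$, and $x(y,0,0)=x_\theta(y)$.

Since $\phi(R)=\phi(u)\exp\{w\delta+\delta^2/(2t)\}$, equations (5) and (16) give

$$f_\theta(s/q(x),x)\chi(x)\,dx=\pi_s(u,v)\,du\,dv,\qquad\pi_s(u,v)=\phi(u)\Big(\frac s{2\pi}\Big)^{(p-1)/2}e^{-sQ}H.\tag{22}$$

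Here, $Q$ and $H$ are smooth functions of $(\bar y,v,1/s)$, and $H$ is supported well inside the box. When $1/s=0$, we have $H=\chi e^{w(\delta-\delta^*)}|\tilde\jmath/q|^{1/2}$. Further, $Q\ge c|v|^2$ on the box. At $v=0$, both $Q$ and its gradient vanish, and its Hessian in $v$ is $\tilde\jmath/q$. Laplace's method therefore yields

$$\int\pi_s(u,v)dv=\phi(u)\Big\{h_0\Big(\frac u{\sqrt s}\Big)+\frac1sh_1\Big(\frac u{\sqrt s}\Big)+O(s^{-2})\Big\},\tag{23}$$

where $h_0(y)=\chi\{x_\theta(y)\}h_\theta(y)$, and $h_0$ and $h_1$ are smooth with compact support.

### A.5. Proof of Proposition 2

Let $0\le z\le c\sqrt a$. We treat the upper tail, the lower one being identical. An error will be called negligible if it is $O\{a^{-3/2}\phi(z)\}$ after integration with respect to $\nu$.

*Step 1: coordinates for fixed sample size.* Since $\nabla q=2\rho V^{-1}\nabla\rho$, Lemma 1 and C3 show that $\nabla q$ and $\nabla w$ are linearly independent at $\mu_0$. So $q$ has a nonzero derivative, at fixed $\bar y$, with respect to some component of $v$. This is the only place where C3 is used.

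Call that component $v_1$ and write $v=(v_1,\zeta)$, where $\zeta$ is absent if $p=2$. The equation $t/s=1/q(x)$ determines $v_1$ as a smooth function of $(t/s,u/\sqrt s,\zeta,1/s)$. Put $s=a+r$, so that $r=tq(x)-a$. Since $dt\,dx=q^{-1}dr\,dx$, it follows from (22) that, for fixed $t$,

$$f_\theta(t,x)\chi(x)\,dx=F\,dr\,du\,d\zeta,\qquad F=\frac{\pi_s(u,v)}{q(x)}\Big|\frac{\partial v_1}{\partial t}\Big|.\tag{24}$$

The last factor is $1/s$ times a smooth function.

Let $t_r=s/q\{x(u/\sqrt s,0,1/s)\}$. Then $|t-t_r|\le Ca|v|$ for $0\le r\le Ca$, and hence $F\le C\Gamma_r$, where

$$\Gamma_r(t)=\phi(u)a^{(p-3)/2}\exp\{-c(t-t_r)^2/a-ca|\zeta|^2\}.$$

Both $\sum_n\int\Gamma_r(n)d\zeta$ and $\iint\Gamma_r(t)dt\,d\zeta$ are at most $C\phi(u)$. By Lemma 8(iii), the joint density of $(T_N,r_N)$, weighted by $\chi(\bar X_N)$, is therefore at most

$$C\phi(u)e^{-cr}.\tag{25}$$

These bounds also make the remainders in (16) and Lemma 8(iii) negligible. So, up to a negligible error,

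$$P_\theta(T_N>z)=\int d\nu\int_z^\infty du\int d\zeta\sum_ng(n),\qquad g(t)=\int_0^\infty FL1_{\{r<D\}}dr.\tag{26}$$

Only $r\le CM$ contributes to $g$.

*Step 2: replacing the sum by an integral.* Fix $u$, $\zeta$ and the point of the $\nu$-space, and suppose that $g$ is not identically zero. Since $\chi$ has small support, $x=x(t,r)$ is defined for $|r|\le CM$ on an interval $|t-t_0|\le ca$ which contains the support of $g$ in its interior.

The derivatives of $x$, $v$ and $1/t$ of order $k$ in $(t,r)$ are $O(a^{-k})$. The first derivatives of $sQ$ are $O(|v|)$, and those of order $k\ge2$ are $O(a^{1-k})$. Also, $|t_r-t_0|\le C|r|\le\sqrt a$. After reducing $c$ in $\Gamma_0$, we obtain

$$|\partial_t^i\partial_r^j(FL)|\lesssim a^{-(i+j)/2}\Gamma_0(t),\qquad i+j\le3.\tag{27}$$

By Lemma 8(i), $|\partial_rW_j|\le CM^C/a\le1/2$. So $r<W_j$ is equivalent to $r<d_j(t)$, where

$$|d_j|\le CM,\qquad|d_j'|\le CM^C/a,\qquad|d_j''|\le CM^C/a^2.$$

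Thus, $g(t)=\int_0^{d(t)}FL\,dr$, where

$$d=(\min_jd_j)^+=\min_jd_j+\max_j(-d_j)^+.$$

Subtracting $CM^C(t-t_0)^2/a^2$ makes the first term concave, and adding it makes the second convex. Consequently, both $|d'|$ and the total variation $\operatorname{TV}(d')$ are at most $CM^C/a$.

The Euler–Maclaurin formula bounds the difference between the sum and the integral of a compactly supported function by a constant times the $L^1$ norm of its third derivative. It also bounds it by a constant times the total variation of its first derivative. Write

$$g=g_1+g_2,\qquad g_1(t)=\int_0^{d(t_0)}FL\,dr,\qquad g_2(t)=\int_{d(t_0)}^{d(t)}FL\,dr.$$

By (27), $\int|g_1'''|dt\lesssim a^{-3/2}\int\Gamma_0\,dt$. Next,

$$g_2'=d'\,(FL)\big|_{r=d(t)}+\int_{d(t_0)}^{d(t)}\partial_t(FL)\,dr,$$

and so

$$\operatorname{TV}(g_2')\lesssim\frac1a\sup\Gamma_0+\int\Big(a^{-3/2}+\frac{|t-t_0|}{a^2}\Big)\Gamma_0\,dt\lesssim a^{-3/2}\int\Gamma_0\,dt.$$

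We apply the first bound to $g_1$ and the second to $g_2$. Then $\sum_ng(n)$ in (26) may be replaced by $\int g\,dt$ with negligible error. Changing back from $t$ to $v_1$ by (24) gives

$$\int d\nu\int_z^\infty du\int dv\int_0^\infty\pi_{a+r}(u,v)\,\Upsilon(x^{(a+r)},r)\,dr.\tag{28}$$

Here, $x^{(s)}=x(u/\sqrt s,v,1/s)$, and $\Upsilon(x^{(s)},r)$ denotes $q^{-1}L1_{\{r<D\}}$ evaluated at $(s/q(x^{(s)}),x^{(s)})$.

*Step 3: removing the overshoot.* Put $\Pi=\phi(u)a^{(p-1)/2}e^{-ca|v|^2}$. By (22), for $0\le r\le CM$,

$$\pi_{a+r}\le C\Pi,\qquad|\pi_{a+r}-\pi_a|\le\frac{Cr}a\Pi,\qquad\int_z^\infty\!\!\int(1+u+\sqrt a|v|)\Pi\,dv\,du\le C\phi(z).\tag{29}$$

The second bound uses the fact that $\partial_s(sQ)=O(|v|^2)$ at fixed $(u,v)$.

Suppose that the argument $(1/t,x)$ of $\Upsilon$ is moved to a point which does not depend on $r$, through a distance of at most $\varepsilon$ for all $r\le CM$. Then $\Upsilon$ changes by $\lesssim\varepsilon$ in $L^1(dr)$. Indeed, $L/q$ and $D$ are Lipschitz, and the two indicators differ only when $r$ is within $CM^C\varepsilon$ of the new value of $D$.

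We use this observation twice. First, moving from $s=a+r$ to $s=a$ has $\varepsilon\le CM(1+u)a^{-3/2}$. So, by (29), we may replace $\Upsilon(x^{(a+r)},r)$ in (28) by $\Upsilon(x^{(a)},r)$.

Next, write $\pi_{a+r}=\pi_a+(\pi_{a+r}-\pi_a)$. In the part containing the difference, move the argument of $\Upsilon$ to $t=a/q(\mu)$ and $x=\mu$. Now $\varepsilon\le C(1+u+\sqrt a|v|)/\sqrt a$, and the error is again negligible by (29). After this move, $\Upsilon$ is free of $v$. By (23),

$$\Big|\int(\pi_{a+r}-\pi_a)dv\Big|\le C(1+r)(1+u)a^{-3/2}\phi(u).$$

Thus, the whole of this part is negligible.

Integrating the remaining part over $r$ and $\nu$ gives

$$\int_z^\infty\!\!\int\pi_a(u,v)\,\bar D(x^{(a)})\,dv\,du.$$

Insert (20). By (29), its trace term may be evaluated at $\mu$. To handle $e(x)$, return to the variable $x$ and put $x^z=x(z/\sqrt a,0,1/a)$. For $u\ge z\ge0$, we have $\phi(u)\le\phi(z)e^{-(u-z)^2/2}$. On this region, the density of $\pi_a\,du\,dv$ with respect to $dx$ is therefore at most

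$$Ca^{p/2}\phi(z)e^{-ca|x-x^z|^2}.$$

Cover the support of $\chi$ by a grid of cubes of side $a^{-1/2}$. The suprema of the exponential factor over these cubes have a bounded sum, and so Lemma 9 shows that the contribution of $e$ is negligible.

*Step 4: conclusion.* Apply (23), noting that $h_1(y)=h_1(0)h_0(y)+O(|y|)$. For both tails, we obtain

$$P_\theta(\pm T_N>z)=\Big(1+\frac{c_\theta}a\Big)\int_z^\infty\phi(u)h_0\Big(\pm\frac u{\sqrt a}\Big)du+O\{a^{-3/2}\phi(z)\},$$

where $c_\theta=h_1(0)-\operatorname{tr}\{V(\mu)\nabla^2q(\mu)\}/2$. Adding the two tails at $z=0$ gives

$$1=(1+c_\theta/a)\{1+h_\theta''(0)/(2a)\}+O(a^{-3/2}).$$

Hence, $c_\theta/a=-h_\theta''(0)/(2a)+O(a^{-3/2})$. For small $c$, we have $h_0=h_\theta$ on $[-2c,2c]$, and the integral beyond $2c\sqrt a$ is negligible. This proves (7).

For $T'=T_N$ and $|z|\le c\sqrt a$, (8) follows by a Taylor expansion of $h_\theta$. It extends to all $z$ by monotonicity. Finally, (25) gives

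$$P_\theta\{|T_N-z|\le C(1+r_N)a^{-3/2}\}=O(a^{-3/2})$$

uniformly in $z$, and this proves (8) for general $T'$. □

### A.6. Proof of Theorem 6

Work under $P_{\theta_0}$, and write $q_0=q(\mu_0)$ and $\nabla q_0=\nabla q(\mu_0)\ne0$. For a random walk $S_j$ with steps distributed as $X_1$, let

$$D_\infty=\min_{j\ge1}\{jq_0+\nabla q_0'(S_j-j\mu_0)\}.$$

Then $D_\infty=W-(D_\infty')^-$, where $W$ is the term with $j=1$ and $D_\infty'$ is a copy of $D_\infty$ independent of $W$. These variables are integrable, and so $ED_\infty^+=EW=q_0$. By C1, $W$ has no atoms, and hence neither has $D_\infty$. For fixed $k$, we have $\Lambda_k\to1$. So (17) and (18) show that $P^{n,x}(D_n>r)\to P(D_\infty>r)$ as $a\to\infty$ and $x\to\mu_0$.

Let $Z=\sqrt a(\bar X_N-\mu_0)$. We first show that $(Z,r_N)$ converges in distribution to an independent pair $(Z_\infty,r_\infty)$. Here, $Z_\infty$ is $N\{0,q_0V(\mu_0)\}$, and $r_\infty$ has density $P(D_\infty>r)/q_0$ for $r\ge0$. This is a standard type of result in nonlinear renewal theory.

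Write the expectation of a continuous, compactly supported function of $(Z,r_N)$ as a sum over $n$ of integrals. In each integral, use as coordinates $r$ and the projection of $Z$ orthogonal to $\nabla q_0$. As $n$ varies, the remaining component of $Z$ runs through a grid with spacing asymptotic to $q_0^2/(\sqrt a|\nabla q_0|)$. Its derivative with respect to $r$ is asymptotic to this spacing divided by $q_0$. By (16), the sum is a Riemann sum for the stated limit, which has total mass one.

Since $\psi$ is primary, $\nabla(1/q)=\beta_0\nabla y$ at $\mu_0$ for some $\beta_0\ne0$. Now, $N=(a+r_N)/q(\bar X_N)$ and $R_N=(a+r_N)^{1/2}y(\bar X_N)$. A second-order expansion of $1/q-\beta_0y$ gives

$$N=\frac a{q_0}+\beta_0(\sqrt a\,T-k)+Q_0(Z)+\frac{r_N}{q_0}+o_p(1),$$

where $Q_0$ is a quadratic form. As $N$ is an integer,

$$\big|Ee^{2\pi i\beta_0\sqrt aT}\big|\to\big|Ee^{2\pi iQ_0(Z_\infty)}\big|\,\frac{\big|1-Ee^{2\pi iD_\infty^+/q_0}\big|}{2\pi}.$$

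The first factor is nonzero, since $Q_0(Z_\infty)$ is a linear combination of independent $\chi_1^2$ variables. The second is nonzero, since $D_\infty$ has no atoms and is positive with positive probability.

By tightness, there is a smooth, compactly supported $g$ for which $|E\{g(T)e^{2\pi i\beta_0\sqrt aT}\}|$ stays bounded away from zero. The corresponding standard normal expectation tends to zero, by the Riemann–Lebesgue lemma. Integration by parts bounds the difference between the two by $C\sqrt a\sup_z|P_{\theta_0}(T\le z)-\Phi(z)|$. The theorem follows. □

### A.7. Proof of Theorem 7

We first verify (13). Parametrise the model by $(\mu_2,\sigma_2^2)$ and the three parameters of the regression of the first response on the second. The likelihood factorises, and the regression estimates are the same under $\hat\theta$ and $\tilde\theta$. The restricted estimate of $\sigma_2^2$ is $\hat\sigma_2^2(1+d^2)$. Hence,

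$$I(x,\tilde\theta)=\tfrac12\log(1+d^2),\qquad(x-\tilde\mu)'(\hat\theta-\tilde\theta)=d^2,$$

the second quantity being the sum of the two Kullback–Leibler divergences.

The observed information is block diagonal, and the Jacobian of the natural parameters is block triangular. The regression blocks cancel from the fixed-sample version of (3), leaving its value for one normal sample. In units for which $\mu_2=0$ and $\hat\sigma_2=1$, the factors are

$$\nabla\psi'(\hat\theta-\tilde\theta)=d(1+d^2),\qquad\tilde J|V|^{1/2}=\frac{(1+d^2)^{-3}}{\sqrt2},\qquad|\tilde\jmath|^{1/2}=\frac{(1+d^2)^{-1}}{\sqrt2}.$$

So the fixed-sample value is $\sqrt Nd/(1+d^2)$.

Put $\Delta=\hat\gamma\hat\sigma_1d$. The second moment of the second response about $\mu_2$ is the same under both fits. The components of $x-\tilde\mu$ for the first response and its square are therefore $\Delta$ and $2(\hat\mu_1-\Delta)\Delta$. Thus, the derivatives of $\mu_1$ and $\sigma_1^2$ at $x$ in the direction $x-\tilde\mu$ are $\Delta$ and $-2\Delta^2$. It follows that

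$$(x-\tilde\mu)'\nabla\log q(x)=-2\big(\hat\kappa d/\hat\rho+\hat\kappa_2d^2/\hat\rho^2\big),$$

and (11) gives (13).

Let $\omega(d)=\operatorname{sign}(d)\{\log(1+d^2)\}^{1/2}=d-d^3/4+O(d^5)$, so that $w=\omega(d)$. Since $m=\kappa^2-2\kappa_2$, equation (13) yields

$$\delta^*=\frac{\hat\kappa}{\hat\rho}-\Big(\frac34+\frac{\hat m}{2\hat\rho^2}\Big)w+O(w^2).\tag{30}$$

The two noncoverage events for (15) are $\pm S>c_{N,\alpha/2}$, where

$$S=\frac{\sqrt{N-1}\,d+\hat\kappa/\sqrt a}{(1+\hat m/a)^{1/2}}=\sqrt Nd+\frac{d_1}{\sqrt N}+O\{(1+r_N)a^{-3/2}\}$$

and

$$d_1=\frac{\hat\kappa}{\hat\rho}-\Big(\frac12+\frac{\hat m}{2\hat\rho^2}\Big)d.$$

Consider the odd increasing function $\Psi_N(S)=\{1-1/(4N)\}\sqrt N\omega(S/\sqrt N)$. Fisher's expansion $c_{N,\alpha}=z_\alpha+(z_\alpha^3+z_\alpha)/(4N)+O(N^{-2})$ gives $\Psi_N(c_{N,\alpha/2})=z_{\alpha/2}+O(a^{-2})$. Also,

$$\Psi_N(S)=R_N+\frac\delta{\sqrt N}+O\{(1+r_N)a^{-3/2}\},\qquad\delta=\omega'(d)d_1-\frac w4.$$

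By (30), $\delta-\delta^*=O(w^2)$. So $h_\theta'(0)=h_\theta''(0)=0$, and (8) gives the result.

Using $s_1$ in the correction terms changes $S$ by $O(a^{-3/2})$. Using it in the stopping rule replaces $q$ by the function $q_a$ of Section 2.2, which again depends only on $(\mu_1,\sigma_1)$. The correction terms for $q_a$ and $q$ differ by $O(1/a)$, and this also changes $S$ by $O(a^{-3/2})$. □
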